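# Transmission Routes in Random Cascades: Poisson-Scale Concentration on Acyclic Networks, and up to a Logarithm on All Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the edges of a network transmit an infection independently, with arbitrary probabilities. Let $F$ be the largest number of edge-disjoint transmission routes from the source to a target set, that is, the maximum flow with unit capacities on the transmitting edges. We prove that $\operatorname{Var}F=O(\mathbb EF)$ on every directed acyclic network, with an absolute constant and with Bernstein tails on the same scale. On an arbitrary directed or undirected network with $m$ edges, the bounds hold with an extra factor $1+\log(m/\mathbb EF)$. We assume nothing about path lengths, degrees, or distance from the epidemic threshold. We also prove that $j\mapsto\Pr(F\ge j)$ is log-concave on every network. As a consequence of concentration, one unconditioned simulation estimates the route count of a partially observed cascade, with an error controlled by the information in the observations.

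## I. Introduction

Cascade reconstruction seeks to recover a hidden infection process from a few observed nodes. Xiao, Aslay and Gionis [1] represent a possible explanation by a Steiner tree, which gives one route from the source to each observed infection. They also show that exact inference is #P-hard.

A single tree does not reveal how robust the spread was. The infection may have reached a hospital through one contact, or through a thousand disjoint chains of contacts. We study the number $F$ of edge-disjoint chains. By Menger's theorem, it is also the least number of transmissions that one would have had to prevent in order to protect the target. We ask how closely the network alone determines $F$, and whether estimating it requires sampling from the posterior at all.

For many parallel edges of small probability, $F$ is nearly Poisson. Fluctuations of order $\sqrt{\mathbb EF}$ are therefore the best general bound one can hope for. Our main result is that no acyclic network exceeds this order, and that cycles cost at most a logarithmic factor in the variance.

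The usual inequalities do not give this, as the following example shows. Start with one edge, and $d$ times in succession replace every edge by two parallel paths of length two. Give all edges probability $p=(\sqrt5-1)/2$, a fixed point of $p\mapsto1-(1-p^2)^2$. Add one certain edge in series, and put $r$ copies of the result in parallel. Then $F$ is binomial with mean $rp$. However, the Efron–Stein bound on its variance is $rp(1-p)(4p^2)^d$, where $4p^2>1.5$. The certificates needed for Talagrand's inequality have more than $2^d$ edges per route. Both bounds exceed the truth by a power of the size of one copy.

Our contributions, for independent edges of unit capacity, are as follows.

- We prove Poisson-scale concentration of $F$ on all directed acyclic networks, and up to one logarithmic factor on all directed and undirected networks (Section IV).
- We prove that the tail probabilities of $F$ are log-concave on all networks (Section V).
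- We bound the error of estimating $F$ in a partially observed cascade by one forward simulation (Section VI).

## II. Related work

**Cascade reconstruction and reliability.** Reconstruction methods include Steiner-tree sampling [1] and belief propagation [2]. Computing $\Pr(F\ge1)$ is #P-hard [3]. Feng, Fu and Guo [4] recently gave a randomized approximation scheme for it, and Chen and Liu [5] gave one for the probability of a disjoint linkage. These are algorithms for evaluating probabilities. Our subject is the shape of the distribution.

**Random flows.** Flows with random capacities have been studied on particular families of graphs [6], [7]. On lattices, Zhang [8] and Rossignol and Théret [9] obtain concentration by controlling the total number of edges, live or not, in a minimum cut. Karger's sampling theorem [10] covers undirected graphs in which every cut has expected size $\Omega(\log|V|)$.

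Self-bounding functions, such as the matching number, concentrate on the Poisson scale [11]. Maximum flow is not self-bounding, even on a path. The van den Berg–Kesten inequality [12] applies to every network, but it gives tails only on the scale $\mathbb EF$. We know of no earlier bound that is near-linear in the mean for the variance on arbitrary networks, or on arbitrary acyclic ones.

**Techniques.** We use the entropy method and Herbst's argument [11]. Controlling pivotal edges by a centered sum of edge states goes back to Aizenman, Kesten and Newman [13]. Cuts closest to the source are a standard tool in kernelization [14]. Our multilevel argument adapts the idea by which Alon et al. [15] remove a logarithm from regret bounds for classes learnable with few mistakes. Section V uses the Lorentzian polynomials of Brändén and Huh [16].

## III. Problem definition

**Infection cascade model.** A network is a finite loopless multigraph $G=(V,E)$ with $m$ edges, a source $s$, and probabilities $p_e\in[0,1]$. Each edge is independently *live* with probability $p_e$, in which case we write $\omega_e=1$. We denote the law of $\omega$ by $\nu$. The infected nodes are those reachable from $s$ along live edges. This is the independent-cascade model.

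Time-stamped contacts with positive transmission times give acyclic networks. One takes a copy of each node for each time, and represents waiting by sufficiently many parallel edges of probability one.

**Transmission routes.** For a target set $X\subseteq V\setminus\{s\}$, let $F=F_X(\omega)$ be the largest number of edge-disjoint live paths from $s$ to $X$. Let $c(W)$ be the number of live edges leaving $W\subseteq V$. This function is submodular:
$$c(W\cap W')+c(W\cup W')\le c(W)+c(W').$$
A *cut* is a set $W$ that contains $s$ and is disjoint from $X$. Menger's theorem gives $F=\min_Wc(W)$ over all cuts. By submodularity, minimum cuts are closed under intersection. We call the smallest one the *first cut* and denote it by $S=S(\omega)$.

An edge is *pivotal* if changing its state changes $F$. This property depends only on the other edges, and the change is exactly one.

**Observation model.** Observations may be arbitrary information about $\omega$, and the target may be chosen after seeing them. For instance, $X$ may be a region flagged by a reconstruction algorithm.

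**Problem 1 (Route count).** *Bound the fluctuations of $F_X$, and estimate its value in a partially observed cascade.*

It suffices to treat directed networks, by the following instance of McDiarmid's principle [17].

**Lemma 1.** *Replacing each undirected edge by two opposite directed edges, independently live with the same probability, preserves the law of $F$.*

*Proof.* Replace the edges one at a time. Fix the states of all edges other than $\{u,u'\}$, and compute cut values without this edge. Let $\alpha$ be the least value of a cut containing $u$ but not $u'$. Let $\alpha'$ be the least value of a cut containing $u'$ but not $u$, and let $\gamma$ be the least value of any other cut. Submodularity gives $\alpha+\alpha'\ge2\gamma$. Hence
$$F=\min\{\alpha+\omega_{uu'},\ \alpha'+\omega_{u'u},\ \gamma\}$$
depends on at most one of the two states. Its law is thus the same whether they are equal or independent. ∎

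## IV. Concentration of the route count

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any network as above, and any $k>0$ with $\mathbb EF\le k\le m$. Put*
$$\ell=\begin{cases}1&\text{if $G$ is directed and acyclic},\\ 1+\log(m/k)&\text{otherwise.}\end{cases}$$
*Then*
$$\log\mathbb E\exp\big(\theta(F-\mathbb EF)\big)\le C\ell k\theta^2\qquad\text{for }|\theta|\le\frac1{C\ell}.\tag{1}$$
*In particular, $\operatorname{Var}F\le2C\ell k$, and for every $t\ge0$,*
$$\Pr\big(|F-\mathbb EF|\ge t\big)\le2\exp\left(-\frac{t^2}{4C\ell(k+t)}\right).$$

The proof shows that large fluctuations force a large surplus of live edges behind the first cut. Over a region that is known in advance, such a surplus is a martingale. It then remains to bound how much must be disclosed to identify the region.

Lemma 1 doubles $m$, which affects only the constant, so we take $G$ directed. By continuity we assume $0<p_e<1$ for all edges.

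We use two standard facts. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_\nu\exp\big(z(\omega_e-p_e)\big)\le\exp\big(z^2p_e(1-p_e)\big)\qquad(|z|\le1).\tag{2}$$
For any law $\mu$ and any function $g$, the variational inequality for relative entropy states that
$$\mathbb E_\mu g\le \mathrm{KL}(\mu\,\|\,\nu)+\log\mathbb E_\nu\exp(g).\tag{3}$$

### A. The surplus behind the first cut

Fix an order of the edges. If $G$ is acyclic, sort them by their tails in a topological order. Write $\omega_{<e}$ for the states of the edges before $e$.

Fix $|\theta|\le1/2$, and let $\mu$ be the law proportional to $\exp(\theta F)\,\nu$. Define
$$a_e=\mu(e\text{ is pivotal}\mid\omega_{<e},\ \omega_e=1),\qquad d_e=a_e(\omega_e-p_e),\qquad v_e=p_e(1-p_e)a_e^2.$$
We treat $a_e\in[0,1]$ as a fixed function of $\omega_{<e}$, also when integrating under $\nu$. Put
$$H=\mathrm{KL}(\mu\,\|\,\nu),\qquad \kappa=\mathbb E_\mu F,\qquad \sigma^2=\mathbb E_\mu\sum_ev_e .$$

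**Lemma 2.** *We have $H\le16\theta^2\sigma^2$. Moreover,*
$$q_e:=\mu(\omega_e=1\mid\omega_{<e})\ge p_e/2,\qquad \mathbb E_\mu\big[\,|\omega_e-p_e|\mid\omega_{<e}\big]\le4p_e(1-p_e).$$

*Proof.* Removing a live edge lowers $F$ exactly when the edge is pivotal. Therefore
$$\rho_e:=\frac{\mathbb E_\nu[\exp(\theta F)\mid\omega_{<e},\omega_e=0]}{\mathbb E_\nu[\exp(\theta F)\mid\omega_{<e},\omega_e=1]}=1+(\exp(-\theta)-1)a_e .$$
Thus $1/2\le\rho_e\le2$ and $|\rho_e-1|\le2|\theta|a_e$. From $q_e=p_e/(p_e+(1-p_e)\rho_e)$ we obtain
$$p_e/2\le q_e\le2p_e,\qquad 1-q_e\le2(1-p_e),\qquad |q_e-p_e|\le4|\theta|a_ep_e(1-p_e).$$
The first two bounds give the two displayed claims of the lemma.

The relative entropy of a Bernoulli$(q_e)$ law with respect to a Bernoulli$(p_e)$ law is at most
$$\frac{(q_e-p_e)^2}{p_e(1-p_e)}\le16\theta^2v_e.$$
The chain rule now gives the bound on $H$. ∎

Let $Y_e=1$ if the tail of $e$ lies outside the first cut $S$, and let $Y_e=0$ otherwise. The *surplus* is
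$$Z=\sum_ed_eY_e .$$

**Lemma 3.** $\ \mathbb E_\mu Z\ge\sigma^2/2-\kappa$.

*Proof.* Fix $e=(u,u')$. Pair the configurations $\omega^0,\omega^1$ that differ only at $e$, with $e$ live in $\omega^1$. Let $S^0,S^1$ be their first cuts. The weight $a_e$ is the same in both.

Suppose that $e$ is not pivotal. The minimum cuts of $\omega^1$ are then exactly those minimum cuts of $\omega^0$ that $e$ does not leave. Hence $S^0\subseteq S^1$, with equality if $u\notin S^0$. So $Y_e$ is the same in both configurations. Also $(1-p_e)\mu(\omega^1)=p_e\mu(\omega^0)$, so the pair contributes zero to $\mathbb E_\mu[d_eY_e]$.

Suppose that $e$ is pivotal. Then $e$ leaves every minimum cut of $\omega^0$, so $u\in S^0$ and $u'\notin S^0$. In particular $Y_e(\omega^0)=0$. The set $S^0$ is also a minimum cut of $\omega^1$, so $S^1\subseteq S^0$ and $u'\notin S^1$. Thus either $Y_e(\omega^1)=1$, or $e$ is a live edge leaving $S^1$.

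Exactly $F$ live edges leave the first cut. Summing over $e$ therefore gives
$$\mathbb E_\mu Z\ge\mathbb E_\mu\sum_{e\text{ live, pivotal}}(1-p_e)a_e-\kappa=\mathbb E_\mu\sum_e(1-p_e)q_ea_e^2-\kappa .$$
Finally, $q_e\ge p_e/2$. ∎

### B. General networks

In a general network we identify the first cut by listing its live edges.

**Lemma 4.** *With $\ell=1+\log(m/k)$, we have $\ \mathbb E_\mu Z\le\sigma^2/4+4(H+\ell\kappa+k)$.*

*Proof.* For a fixed $D\subseteq E$, let $S_D$ be the set of nodes reachable from $s$ along live edges outside $D$. Let $Z_D$ be the sum of $d_e$ over the edges with tail outside $S_D$.

The event $\{S_D=W\}$ depends only on edges with tail in $W$. Under $\nu$, condition on this event and on the states of those edges. The remaining edges are still independent. Reveal them in the fixed order, so that each $a_e$ is known before $\omega_e$ is revealed. Applying (2) successively gives
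$$\mathbb E_\nu\exp\Big(\tfrac14Z_D-\tfrac1{16}\sum_ev_e\Big)\le1 .$$
Multiply by $\exp(-\ell|D|)$ and sum over all $D$. The total is at most $(1+\exp(-\ell))^m\le\exp(k)$.

Now let $D$ be the set of live edges leaving $S$, so that $|D|=F$. Then $S_D\subseteq S$, and every live edge leaving $S_D$ belongs to $D$. Hence $S_D$ is a minimum cut, which gives $S_D=S$ and $Z_D=Z$. Keeping only this term for each $\omega$, we obtain
$$\mathbb E_\nu\exp\Big(\tfrac14Z-\tfrac1{16}\sum_ev_e-\ell F\Big)\le\exp(k).$$
The claim follows from (3). ∎

### C. Acyclic networks

Listing the cut costs a logarithm per edge. In an acyclic network we avoid this cost by learning the labels $Y_e$ approximately, as the edges are revealed.

For $Q\subseteq E$, let $r(Q)$ be the minimum of $c(W)$ over all sets $W$ that contain $s$ and no tail of an edge in $Q$. We put $r(Q)=\infty$ if there is no such set. The function $r$ is nondecreasing, and $r(\emptyset)=0$. Write $Q_{<e}$ for the members of $Q$ before $e$, and define the prediction
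$$\widehat Y_e(Q)=\mathbf 1\big[\,r(Q_{<e}\cup\{e\})=r(Q_{<e})\,\big].$$

**Lemma 5.** *Let $G$ be acyclic.*

*(i) The prediction $\widehat Y_e(Q)$ is determined by $Q_{<e}$ and $\omega_{<e}$.*

*(ii) If $Y_f=1$ for all $f\in Q$, then $r(Q)\le F$, and $\widehat Y_e(Q)\le Y_e$ for every $e$.*

*Proof.* (i) By Menger's theorem, a finite value of $r$ counts edge-disjoint live paths from $s$ to the given tails. None of these tails comes after the tail of $e$ in the topological order. The paths therefore use only edges before $e$.

(ii) The set $S$ contains no tail from $Q$, so $r(Q)\le c(S)=F$. Suppose that $\widehat Y_e(Q)=1$, and let $W$ attain $r(Q_{<e}\cup\{e\})$. The set $S\cup W$ contains no tail from $Q_{<e}$, so
$$c(S\cup W)\ge r(Q_{<e})=c(W).$$
Submodularity gives $c(S\cap W)\le c(S)$. Since $S\cap W$ is a cut and $S$ is the smallest minimum cut, $S\subseteq W$. The tail of $e$ lies outside $W$, and hence outside $S$. ∎

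**Lemma 6.** *If $G$ is acyclic, then $\ \mathbb E_\mu Z\le\sigma^2/4+144H+1728\kappa$.*

*Proof.* Put $\eta=1/72$ and $\eta_j=2^j\eta$ for $j\ge0$. Let $w_e=a_e^2|\omega_e-p_e|$. Then $w_e\ge v_e$, and Lemma 2 gives $\mathbb E_\mu\sum_ew_e\le4\sigma^2$.

Attach to the edges independent uniform variables $U_e\in[0,1]$, independent of $\omega$ under both $\mu$ and $\nu$. This does not change the relative entropy $H$.

*Step 1: one predictor per level.* Call $e$ *active* at level $j$ if $\eta_ja_e\le1$. Every edge is active at level $0$.

Build a set $Q_j$ by scanning the edges in order, starting from the empty set. Put $Y_e^j=\widehat Y_e(Q_j)$, and call $e$ *missed* at level $j$ if $Y_e=1$ and $Y^j_e=0$. Add $e$ to $Q_j$ if it is active, it is missed, and $U_e<\eta_j^2w_e$.

Every addition increases $r(Q_j)$ by at least one. Lemma 5(ii) therefore gives
$$|Q_j|\le F,\qquad Y_e^j\le Y_e .$$
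Whether $e$ is active and missed depends only on $\omega$ and $(U_f)_{f<e}$. For an active edge, $\eta_j^2w_e\le1$. Hence
$$\eta_j^2\;\mathbb E_\mu\sum_{e\text{ active and missed at level }j}w_e\;=\;\mathbb E_\mu|Q_j|\;\le\;\kappa .\tag{4}$$

*Step 2: telescoping.* Edges with $a_e=0$ contribute nothing to $Z$. For every other edge, let $J(e)$ be the last level at which it is active. With the conventions $Y_e^{-1}=0$ and $Q_{-1}=\emptyset$, we have
$$Z=\sum_{j\ge0}Z_j+\sum_{e:\,a_e>0}d_e\big(Y_e-Y_e^{J(e)}\big),\qquad Z_j=\sum_{e\text{ active at level }j}d_e\big(Y_e^j-Y_e^{j-1}\big).$$
Only finitely many $Z_j$ are nonzero.

If $J(e)=j$, then $2\eta_ja_e>1$, so $|d_e|=w_e/a_e\le2\eta_jw_e$. By (4), the last sum in the decomposition of $Z$ has expectation at most
$$\sum_{j\ge0}\frac{2\kappa}{\eta_j}=\frac{4\kappa}{\eta}.\tag{5}$$

Define
$$T_j=\sum_{e\text{ active at level }j}v_e\big(Y_e^j-Y_e^{j-1}\big)^2 .$$
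Clearly $\mathbb E_\mu T_0\le\sigma^2$. For $j\ge1$, an edge contributing to $T_j$ is active at levels $j$ and $j-1$, and missed at one of them. Then (4) gives $\eta_j^2\,\mathbb E_\mu T_j\le5\kappa$. Thus, for every $j\ge0$,
$$\eta_j^2\,\mathbb E_\mu T_j\le5\kappa+\eta^2\sigma^2.\tag{6}$$

*Step 3: guessing two predictors.* Fix $j$. Both $Q_j$ and $Q_{j-1}$ are contained in
$$\Gamma=\{e:U_e<\eta_j^2w_e\},\qquad\text{and}\qquad\mathbb E_\mu|\Gamma|\le4\eta_j^2\sigma^2 .$$
Put $\beta=4^{-j}/2$. Draw two sets $B,B'\subseteq E$ by including each edge in each set with probability $\beta$, independently of everything else.

Define $\widetilde Z$ and $\widetilde T$ like $Z_j$ and $T_j$, with $\widehat Y_e(B\cap\Gamma)$ and $\widehat Y_e(B'\cap\Gamma)$ in place of $Y_e^j$ and $Y_e^{j-1}$. For $j=0$, the second prediction remains zero.

Given $U,B,B'$, the set $\Gamma_{<e}$ is a function of $\omega_{<e}$. By Lemma 5(i), so are both predictions at $e$. Hence the coefficient of $\omega_e-p_e$ in $\eta_j\widetilde Z$ is a function of $\omega_{<e}$. Its absolute value is at most one, because only active edges occur. Applying (2) successively gives
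$$\mathbb E_\nu\exp\big(\eta_j\widetilde Z-\eta_j^2\widetilde T\big)\le1 .$$

Given $\omega$ and $U$, the event $\{B\cap\Gamma=Q_j,\ B'\cap\Gamma=Q_{j-1}\}$ has probability at least
$$\beta^{2F}(1-\beta)^{2|\Gamma|}\ge\exp\big(-(3j+2)F-4\beta|\Gamma|\big).$$
On this event $\widetilde Z=Z_j$ and $\widetilde T=T_j$. Consequently,
$$\mathbb E_\nu\exp\big(\eta_jZ_j-\eta_j^2T_j-(3j+2)F-4\beta|\Gamma|\big)\le1 .$$
Now apply (3) and (6), and use $4\beta\,\mathbb E_\mu|\Gamma|\le8\eta^2\sigma^2$. This gives
$$\eta_j\,\mathbb E_\mu Z_j\le H+(3j+7)\kappa+9\eta^2\sigma^2 .$$

*Step 4: summing the levels.* We have $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$. Dividing by $\eta_j$, summing over $j$, and adding (5), we obtain
$$\mathbb E_\mu Z\le\frac{2H+24\kappa}{\eta}+18\eta\sigma^2 .$$
With $\eta=1/72$, this is the claim. ∎

### D. From entropy to tails

*Proof (of Theorem 1).* Combine Lemma 3 with Lemma 6 if $G$ is acyclic, and with Lemma 4 otherwise. In both cases,
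$$\sigma^2\le C_0\big(H+\ell(\kappa+k)\big),\qquad C_0=7000 .$$
Put $A=32C_0\ell$, and let $|\theta|\le1/(4A)$. Then $16C_0\theta^2\le1/2$, so Lemma 2 gives
$$H\le A\theta^2(\kappa+k).$$

Let $\psi(\theta)$ denote the left side of (1). Then $H=\theta\psi'-\psi$ and $\kappa=\mathbb EF+\psi'\le k+\psi'$. Thus, for $\theta\ne0$,
$$(\psi/\theta)'\le A(2k+\psi').$$
Note that $\psi\ge0$, and that $\psi(\theta)/\theta\to0$ as $\theta\to0$.

For $\theta>0$, integrating over $(0,\theta)$ gives $(1-A\theta)\psi\le2Ak\theta^2$. For $\theta<0$, integrating over $(\theta,0)$ gives $(1+A|\theta|)\psi\le2Ak\theta^2$. In both cases $\psi\le4Ak\theta^2$, which is (1) with $C=128C_0$.

The variance bound follows by letting $\theta\to0$. The tail bound follows from Markov's inequality with $\theta=\pm t/(2C\ell(k+t))$. ∎

**Comparison.** Acyclicity is used only in Lemma 5(i). In a network with cycles, an edge revealed later can create a new route to the current node, so the prediction is no longer a function of the past. For acyclic networks the variance bound is optimal up to the constant, since $m$ parallel edges of probability $k/m$ give mean $k$ and variance $k(1-k/m)$.

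## V. Log-concavity of the tails

**Theorem 2.** *On every directed or undirected network as in Section III, and for every $j\ge1$,*
$$\Pr(F\ge j)^2\ge\Pr(F\ge j-1)\,\Pr(F\ge j+1).$$

Thus the probability $\Pr(F\ge j+1\mid F\ge j)$ of one more route never increases with $j$. This strengthens the inequality $\Pr(F\ge i+j)\le\Pr(F\ge i)\Pr(F\ge j)$ given by [12].

We use the following facts, in multi-index notation.

1. Every nonempty set of standard unit vectors is M-convex. Minkowski sums and integer translates of M-convex sets are M-convex [18].
2. If $\mathcal J\subseteq\mathbb N^n$ is M-convex, then $\sum_{y\in\mathcal J}x^y/y!$ is Lorentzian [16, Theorem 3.10].
3. Derivatives in nonnegative directions preserve the Lorentzian property [16, Corollary 2.11].
4. If $\sum_z\gamma_zx^z/z!$ is Lorentzian, then $\gamma_z^2\ge\gamma_{z+\mathbf 1_i-\mathbf 1_{i'}}\,\gamma_{z-\mathbf 1_i+\mathbf 1_{i'}}$ for all indices $i,i'$ [16, Proposition 4.4].

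*Proof.* By Lemma 1 we take $G$ directed. Merge $X$ into one node $\tau$, discard loops, and let $m$ be the resulting number of edges. The claim is trivial for $j\ge m$.

Index coordinates by $V\cup E$. Give each edge $e$ one token, to be placed on its tail, on its head, or on $e$ itself. Let $\mathcal J$ be the set of all resulting count vectors. By fact 1, $\mathcal J+m\mathbf 1_s$ is M-convex. By facts 2 and 3, the polynomial
$$P=\prod_{e\in E}\big(p_e\,\partial_{\mathrm{tail}(e)}+(1-p_e)\,\partial_e\big)\sum_{y\in\mathcal J+m\mathbf 1_s}\frac{x^y}{y!}$$
is Lorentzian.

Let $y(\omega)$ be the count vector in which each live edge has its token on its tail, and each other edge has its token on itself. Expanding the product shows that the coefficient of $x^z/z!$ in $P$ is
$$\gamma_z=\Pr\big(y(\omega)+z-m\mathbf 1_s\in\mathcal J\big).$$

Take $z=(m-j)\mathbf 1_s+j\mathbf 1_\tau$. A placement with the same $E$-coordinates as $y(\omega)$ arises by moving the tokens of some live edges from tail to head. Therefore $y(\omega)+j(\mathbf 1_\tau-\mathbf 1_s)\in\mathcal J$ exactly when some set of live edges forms a flow of value $j$ from $s$ to $\tau$. Hence $\gamma_z=\Pr(F\ge j)$, and fact 4 completes the proof. ∎

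## VI. Inference from partial observations

We return to Problem 1. Let the hidden cascade $\omega$ and the target $X$ have any joint law such that
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega\mid X)\,\|\,\nu\big)\le b .\tag{7}$$
This holds if $\omega\sim\nu$ and $X$ is chosen after testing at most $b$ nodes, even adaptively. It also holds if $X$ is fixed and $\nu$ is conditioned on observations of probability at least $\exp(-b)$.

**Corollary 1.** *Assume (7). Let $\omega'\sim\nu$ be an independent simulation, and put $\bar k=\mathbb EF_X(\omega')$. Let $L=1$ if $G$ is directed and acyclic, and $L=1+\log m$ otherwise. Then, with an absolute implied constant,*
$$\mathbb E\,\big|F_X(\omega)-F_X(\omega')\big|=O\Big(\sqrt{L(b+1)\bar k}+L(b+1)\Big).$$

*Proof.* For a fixed $X$, apply (1) with $k_X=\max\{1,\mathbb E_\nu F_X\}$. For two independent samples from $\nu$, and for $0<\theta\le1/(CL)$, this gives
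$$\mathbb E_{\nu\otimes\nu}\exp\big(\theta|F_X(\omega)-F_X(\omega')|\big)\le2\exp(2CLk_X\theta^2).$$
Apply (3) conditionally on $X$, and average. The expected error is then at most
$$\frac{b+1}{\theta}+2CL\theta(\bar k+1).$$
Take $\theta$ to be the smaller of $1/(CL)$ and $\sqrt{(b+1)/(L(\bar k+1))}$. ∎

Thus, when $\bar k\gg L(b+1)$, one simulation and one maximum-flow computation give an expected error much smaller than $\bar k$. No posterior sampling is needed.

## VII. Conclusion

We have shown that the number of edge-disjoint transmission routes has variance at most a constant times its mean on every acyclic network. The same holds up to a logarithm on every network, and the tail probabilities are always log-concave. These results need independent edges and unit capacities, although parallel edges are allowed. They concern route counts, and do not provide the node infection probabilities sought in [1].

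Two questions remain open. First, we do not know whether the logarithm is necessary for networks with cycles, including undirected ones. Second, our constant is large, and we know of no network that violates the sharp inequality $\operatorname{Var}F\le\mathbb EF$.
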